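# What Does Self-Prediction Add to TD Learning? Convergence to the Minimal Representation under Distractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent self-prediction is used as an auxiliary task in the hope that it keeps what is needed to predict rewards and discards everything else. We prove that it does so in two-timescale linear networks with weight decay and a small ridge penalty on the heads. On every finite Markov chain with a positive stationary distribution, reversible or not, temporal difference (TD) learning with self-prediction has a single stable representation, up to rotation. Its span is exactly the smallest transition-invariant subspace containing the reward, and distractions do not change it. Training reaches it from small random initializations and from every initialization of full row rank. With two spare features and arbitrarily small, vanishing noise, it is reached almost surely from every initialization. The weight decay needed to erase every possible distraction is exactly the amount that makes self-prediction collapse when used alone. Observation reconstruction, in contrast, can be destabilized by one slow distracting bit for all values of its hyperparameters. We also prove an approximate version for Q-learning with target networks, allowing changing off-policy data and any invertible observation function.

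## 1 Introduction

Many reinforcement learning (RL) agents train an encoder both to estimate values and to predict its own future output (Gelada et al., 2019; Schwarzer et al., 2021). The usual justification is that a small representation can solve both tasks while omitting irrelevant parts of the observation (Ni et al., 2024). However, a representation that also encodes an irrelevant process can solve both tasks too. Which one is obtained depends on the learning dynamics.

Voelcker et al. (2024) study these dynamics in linear networks. For real-diagonalizable transitions, they show that the joint TD and self-prediction loss has a stationary point with zero value error, and they leave its stability open. Existing theory gives reason for doubt. Self-prediction alone prefers slowly changing features (Tang et al., 2023), and a distraction may be the slowest part of the environment.

We ask two questions. *(a) Does joint training find the minimal representation, however slow the distractions are?* *(b) Does the answer survive policy improvement, off-policy data, and a change of observation function?*

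Section 3 defines the minimal representation, and Section 4 shows that neither loss finds it alone in the regime we study. Section 5 answers (a) positively for the regularized dynamics and identifies the exact threshold on weight decay. It also shows that the result fails for reconstruction, and for the unregularized orthonormal dynamics. Section 6 answers (b), up to an error that vanishes with the ridge penalty. Related work, proofs, and limitations are in the appendices.

## 2 Background

**Policy evaluation.** A fixed policy induces a Markov chain on $n$ states with transition operator $P$ and reward $r\neq0$. For a discount $\gamma\in[0,1)$, put $L=I-\gamma P$. The value function is $V=L^{-1}r$.

**Assumption 1.** States are sampled from a stationary distribution $d>0$, and the encoder receives whitened one-hot inputs.

Accordingly, we identify a function $g$ on states with the vector $\operatorname{diag}(d)^{1/2}g$. In these coordinates Jensen's inequality gives $\|P\|\le1$, so $z^\top Lz\ge(1-\gamma)\|z\|^2$. We assume neither symmetry nor diagonalizability. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_i$ for the $i$-th largest singular value.

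### 2.1 Regularized two-layer linear networks

The model has an encoder $\Phi\in\mathbb R^{n\times k}$, a value head $w\in\mathbb R^k$, and latent models $F_1,\dots,F_h\in\mathbb R^{k\times k}$ for the next $h$ steps. With $[\cdot]_{\rm sg}$ denoting a stop-gradient, the loss is

$$
\begin{aligned}
\mathcal L={}&\tfrac12\Big(\|\Phi w-[r+\gamma P\Phi w]_{\rm sg}\|^2+\eta\|w\|^2\Big)\\
&+\frac{\beta}{2h}\sum_{j=1}^h\Big(\|\Phi F_j-[P^j\Phi]_{\rm sg}\|_F^2+\eta\|F_j\|_F^2\Big)+\frac\lambda2\|\Phi\|_F^2 .
\end{aligned}
$$

Here $\beta>0$ is the auxiliary weight, $\lambda>0$ the weight decay, and $\eta>0$ the ridge penalty. Voelcker et al. (2024) consider $h=\beta=1$ and $\lambda=\eta=0$. As in their two-timescale regime, the heads are at equilibrium,

$$
w=(\Phi^\top L\Phi+\eta I)^{-1}\Phi^\top r,\qquad F_j=(\Phi^\top\Phi+\eta I)^{-1}\Phi^\top P^j\Phi,
$$

and the encoder follows

$$
\dot\Phi=f(\Phi):=(r-L\Phi w)w^\top+\frac\beta h\sum_{j=1}^h(P^j\Phi-\Phi F_j)F_j^\top-\lambda\Phi. \tag{1}
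$$

## 3 Formalizing relevance and distraction

**Definition 1 (Minimal representation).** Let $\mathcal K=\operatorname{span}\{r,Pr,P^2r,\dots\}$ and $m=\dim\mathcal K$. Let $\Pi$ be the orthogonal projection onto $\mathcal K$, and let $\Pi^\perp=I-\Pi$.

A $P$-invariant subspace contains $r$ if and only if it contains $V$. Hence $\mathcal K$ is the smallest feature space in which both value prediction and latent prediction can be exact. It contains the value function for every discount factor.

We treat all of $\mathcal K^\perp$ as distraction and measure its persistence by

$$
\mu^2=\max_{\|z\|=1}\frac1h\sum_{j=1}^h\|\Pi^\perp P^jz\|^2\le1 .
$$

**Definition 2 (Distracting component).** If states are pairs $(x_1,x_2)$, we call $x_2$ *distracting* when the reward and the law of the next $x_1$ depend only on $x_1$.

This includes the Kronecker products of Voelcker et al. (2024), and also allows $x_1$ to influence $x_2$. Every element of $\mathcal K$ is then a function of $x_1$.

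Two further quantities describe the depth and conditioning of $\mathcal K$. With $v=V/\|V\|$, they are

$$
\ell=\lceil (m-1)/h\rceil,\qquad \chi=\sigma_m\big([v,Pv,\dots,P^{m-1}v]\big)\in(0,1].
$$

## 4 Each loss on its own

**Proposition 1 (Stand-alone losses).** Let Assumption 1 hold.

1. If the TD term is removed from (1), then all solutions converge to $0$ if and only if $\lambda>\beta/4$.
2. If the self-prediction term is removed, every stationary point has rank at most one.

For $\lambda>\beta/4$, the two losses separately sustain zero features and at most one feature. We next show that together they sustain exactly $m$.

## 5 Self-prediction as an auxiliary task

### 5.1 Convergence to the minimal representation

**Theorem 1.** Let Assumption 1 hold, let $k\ge m$, and suppose $\nu:=\lambda-\beta\mu^2/4>0$.

**(a) Distractions are erased.** Every solution of (1) satisfies
$$\|\Pi^\perp\Phi_t\|_F\le e^{-\nu t}\|\Pi^\perp\Phi_0\|_F .$$
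This remains true for any other rule for updating the heads.

There is an explicit $\eta_0>0$, depending only on $m,h,\chi,\gamma,\beta,\lambda$ and $\|V\|$, such that the following hold for $0<\eta\le\eta_0$.

**(b) There is one stable representation.** The stationary points with span $\mathcal K$ form a nonempty set $\mathcal M=\{\Phi:\Phi\Phi^\top=M^*\}$, for a single matrix $M^*$. This set is locally exponentially stable, and every other stationary point is unstable. On $\mathcal M$,
$$\|\Phi w-V\|\le\frac{\sqrt{\lambda\eta}}{1-\gamma}.$$

**(c) Deterministic convergence.** The solution converges exponentially to a point of $\mathcal M$ in each of two cases:

- $\Phi_0=\epsilon\Phi'$, where $\operatorname{rank}(\Pi\Phi')=m$ and $\epsilon>0$ is sufficiently small;
- $\operatorname{rank}\Phi_0=n$, at any scale.

**(d) Convergence from every initialization.** Suppose $k\ge m+2$. For every $s>0$ and every $\Phi_0$, the solution of
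$$d\Phi_t=f(\Phi_t)\,dt+\frac{s}{1+t}\,dW_t,$$
with $W$ a standard matrix Brownian motion, satisfies $\Phi_t\Phi_t^\top\to M^*$ almost surely.

The rank condition on $\Phi'$ holds almost surely for a Gaussian matrix. Since $\Phi=0$ is stationary, a statement covering every initialization needs some noise. The value error in (b) comes only from the ridge on the head, as the limiting features represent $V$ exactly. The learner does not need to know $m$, because any additional width is left unused.

**Corollary 1 (Independence from distractions).** Let $\lambda>\beta/4$ and $\eta\le\eta_0$. Adding a distracting component, subject to Assumption 1, changes neither $\eta_0$ nor the limiting inner products between state features.

The mechanism is as follows. A feature that only helps to predict itself grows at rate at most $\beta/4$, so weight decay removes it. The value feature survives because it has an external target. Predicting this feature creates a target for a second feature, which creates a target for a third. The process stops when the span is invariant.

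> **Insight 1 (Collapse is useful).** With enough weight decay to collapse on its own, self-prediction keeps only features whose prediction targets trace back to the reward.

This is consistent with the MinAtar experiments of Voelcker et al. (2024), where self-prediction fails alone in several games but is effective alongside TD learning.

### 5.2 The conditions are needed

**Proposition 2 (The threshold is exact).** Let the chain be reversible, with $m<n$, $k\ge m+1$ and $\eta\le\eta_0$. If $\lambda\le\beta\mu^2/4$, there is a stationary point whose span is $\mathcal K\oplus\operatorname{span}(u)$ for a unit vector $u\perp\mathcal K$.

The proof of Theorem 1 gives $\eta_0=\|V\|^2\lambda^{-1}p^{-2^{\ell+2}}$, where $p$ is polynomially bounded in $m,h,2^\ell,1/\chi,1/(1-\gamma),\beta/\lambda$ and $\lambda/\beta$. The requirement is therefore polynomial in these quantities when $h$ is proportional to $m$. For one-step prediction it is doubly exponential in $m$, and this cannot be avoided.

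**Proposition 3 (Depth limit of one-step prediction).** Let $h=1$, $b=\beta/\lambda<4$, and $j_0=\lceil8/(1-b/4)\rceil$. If $m>j_0$ and some stationary point has span $\mathcal K$, then
$$2^{2^{m-1-j_0}}\le b\sqrt m+\frac{2\|V\|}{(1-\gamma)\sqrt{\lambda\eta}} .$$

> **Insight 2 (Multi-step prediction).** Measured against the ridge, each round of prediction takes roughly a square root of the signal. Predicting $h$ steps divides the number of rounds by $h$.

### 5.3 Comparison with reconstruction and unregularized training

**Proposition 4.** Let $m\ge2$. Suppose a unit vector $u\perp\mathcal K$ satisfies $Pu=P^\top u=\omega u$.

1. Replace the self-prediction loss by $\frac\beta2(\|\Phi\Psi-P\|_F^2+\eta\|\Psi\|_F^2)$, with the decoder $\Psi$ at equilibrium. If $\omega>\sigma_{m-1}(\Pi P)$, then for all $\beta,\lambda,\eta>0$ and all $k$, every stationary point with span $\mathcal K$ is linearly unstable.
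2. Keep self-prediction, but take $h=1$, $k=m$ and $\lambda=\eta=0$. If $P$ is symmetric and $P|_{\mathcal K}$ has two eigenvalues in $(0,\omega)$, then every orthonormal basis of $\mathcal K$ is a linearly unstable stationary point, for every $\beta>0$.

For an example of part 1, take any chain with positive transition probabilities and $m\ge3$. Then $\sigma_{m-1}(\Pi P)\le\sigma_2(P)<1$. Appending an independent bit that flips rarely leaves $\sigma_{m-1}(\Pi P)$ unchanged and supplies $u$, with $\omega$ arbitrarily close to one.

Part 2 shows that the stationary point constructed by Voelcker et al. (2024, Proposition 5) can be unstable in their model. Theorem 1 shows that regularization makes the same subspace the only stable one.

## 6 Control, off-policy data, and observation functions

We now drop Assumption 1. Consider a finite MDP with actions $a\in\mathcal A$, transition matrices $P_a$, Bellman optimality operator $\mathcal T$, and optimal action values $Q^*\ne0$. States are observed through any invertible matrix $\mathcal O$, so the features are $Z=\mathcal O\Phi$ and the action values are $Q(\cdot,a)=Zw_a$.

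Let $\mathcal K^*$ be the smallest subspace that contains every $Q^*(\cdot,a)$ and is invariant under every $P_a$. Its elements are constant on bisimulation classes. In this section, $m$ and $\Pi$ denote its dimension and projection, and $\ell$ is the least integer such that the vectors $P_{a_1}\cdots P_{a_j}Q^*(\cdot,a)$ with $j\le\ell$ span it.

The MinAtar agents of Voelcker et al. (2024) refresh their value and encoder targets together. We model this by phases with frozen targets $(Z_t,Q_t)$ and loss

$$
\begin{aligned}
\mathcal L_t={}&\sum_{x,a}d_t(x,a)\Big[\big((Zw_a)(x)-\mathcal TQ_t(x,a)\big)^2+\beta\|(ZF_a-P_aZ_t)(x)\|^2\Big]\\
&+\lambda\|\Phi\|_F^2+\eta\sum_a\big(\|w_a\|^2+\beta\|F_a\|_F^2\big).
\end{aligned}
$$

**Assumption 2.** The distributions $d_t$ may change arbitrarily, subject to $d_t(x,a)\ge d_{\min}>0$. The parameters defining $(Z_{t+1},Q_{t+1})$ minimize $\mathcal L_t$ up to an additive error $\eta$.

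**Theorem 2.** Let Assumption 2 hold, let $k\ge m+|\mathcal A|$, and fix any $\beta,\lambda>0$. There are constants $C,c,\eta_1>0$, independent of $k$ and of the initialization, such that for $0<\eta\le\eta_1$ and all sufficiently large $t$,

$$
\|Q_t-Q^*\|_\infty\le C\sqrt\eta,\qquad
\|\Pi^\perp Z_t\|_F\le C\sqrt\eta,\qquad
\sigma_m(Z_t)\ge c\,\eta^{\frac12-2^{-\ell-2}} .
$$

Consequently, both $\sigma_{m+1}(Z_t)/\sigma_m(Z_t)$ and the angle between $\mathcal K^*$ and the top-$m$ left singular space of $Z_t$ are $O(\eta^{2^{-\ell-2}})$.

No threshold on $\lambda$ appears here, because the theorem asserts relative suppression of distractions instead of exact erasure.

> **Insight 3 (Observation invariance).** As the ridge vanishes, the leading features depend only on the MDP, whatever the observation function and data distribution.

## 7 Conclusions

In regularized linear networks, self-prediction extends the value feature to the smallest space closed under the dynamics, and weight decay removes everything else. This gives a precise sense in which it is a better auxiliary task than reconstruction. Two predictions could be tested in deep agents: robustness to distractions should depend on the ratio of weight decay to auxiliary weight, and longer prediction horizons should sustain more reward-relevant features.

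## Appendix A. Related work

The space $\mathcal K$ is the Krylov space of the reward. Its use as a feature space goes back to Petrik (2007) and Parr et al. (2008), and Ghosh and Bellemare (2020) connect invariant subspaces to TD stability. We show that joint training selects $\mathcal K$ without constructing it explicitly.

Tang et al. (2023) and Senge (2026) study stand-alone self-prediction for symmetric transitions. Tang and Munos (2023) and Le Lan et al. (2023) study features learned from value prediction tasks. Ren et al. (2026) analyze competition between modes under reward-free objectives.

The collapse threshold of weight decay is due to Tian et al. (2021). Wang et al. (2021) use it to separate nuisance features from features that are invariant under augmentation. The closest dynamics to ours are those of Arbel et al. (2026), who combine a fast ridge predictor with a feature penalty. They prove convergence for a symmetrized, reward-free objective, whose stable equilibria are leading canonical correlation subspaces or collapse. Proposition 1(1) is a version of the threshold in these works. There, features are selected by how predictable they are. In Theorem 1 they are selected by relevance, even when the distraction is more predictable than the signal. We know of no earlier proof that joint TD and self-predictive training converges to the minimal representation.

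Our use of $\log\det$ follows the average Lyapunov method of Hofbauer (1981). Its stochastic version adapts the argument that Wishart processes avoid singular matrices (Bru, 1991).

## Appendix B. Helpful definitions and lemmata

### B.1 Normalized dynamics

Rescale time by $\lambda$ and put

$$
U=\Phi/\sqrt\eta,\quad N=UU^\top,\quad B=I+N,\quad b=\frac\beta\lambda,\quad \kappa=\frac1{1-\gamma},\quad \tau=\frac{\sqrt{\lambda\eta}}{\|V\|}.
$$

Let $\mathcal P(U)=\sqrt{b/h}\,[PU,\dots,P^hU]$. This map is linear, and $\|\mathcal P(U)\|_F\le\sqrt b\,\|U\|_F$.

Write $\delta=r-L\Phi w$ and $E_j=P^j\Phi-\Phi F_j$. The head equations say that $\eta w=\Phi^\top\delta$ and $\eta F_j=\Phi^\top E_j$. Hence

$$
\Phi w=N\delta,\qquad (L^{-1}+N)\delta=V,\qquad E_j=B^{-1}P^j\Phi .
$$

The matrix $L^{-1}+N$ is invertible because its symmetric part is positive definite. Equation (1) becomes

$$
\dot U=(A-I)U,\qquad A=yy^\top+RR^\top\succeq0, \tag{2}
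$$

where

$$
y=\frac{\delta}{\sqrt{\lambda\eta}}=\frac1\tau(L^{-1}+N)^{-1}v,\qquad R=B^{-1}\mathcal P(U).
$$

The matrix $A$ is smooth in $U$ and depends only on $N$.

Let $X=\Pi^\perp U$ and $\mathcal S=\{U:X=0\}$. On $\mathcal S$, the vector $y$ and the columns of $R$ lie in $\mathcal K$. Thus $\mathcal S$ is invariant and $A\Pi^\perp=0$ there. By smoothness, on each bounded set,

$$
\|A\Pi^\perp\|\le C\|X\|_F. \tag{3}
$$

When working in $\mathcal S$, we identify $\mathcal K$ with $\mathbb R^m$ and restrict all operators to it.

We will also use the following fact. If $\dot\Xi=A_t\Xi$ with $\Xi_0=I$ and $A_t\succeq0$, then $\|\Xi_tz\|$ is nondecreasing for every $z$. Together with Liouville's formula, this gives

$$
\|\Xi_t^{-1}\|\le1,\qquad \det\Xi_t=\exp\int_0^t\operatorname{tr}A_u\,du. \tag{4}
$$

**Constants.** Define

$$
\alpha=2^{-\ell},\qquad \Lambda=m+\frac{2m}\alpha,\qquad c_0=1+\sqrt{h\Lambda/b},
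$$
$$
c_1=\frac{mc_0^2\kappa\sqrt\Lambda}{\chi^2},\qquad c_2=4\kappa+2b,\qquad p=4c_1c_2\sqrt\kappa .
$$

The condition $\eta\le\eta_0$ means $\tau^{-\alpha/2}\ge p$. It implies

$$
\tau\kappa\sqrt\Lambda\le1,\qquad b\sqrt m\le\kappa/\tau,\qquad \frac{\tau^{-\alpha}}{2c_1}\ge2c_2. \tag{5}
$$

Lemmas 2–6 assume $\eta\le\eta_0$. Only Lemma 6 uses $\nu>0$.

### B.2 Upper and lower bounds on the features

**Lemma 1 (Boundedness).** If $\operatorname{rank}U\le j$, then
$$\tfrac14\tfrac{d}{dt}\|N\|_F^2\le4\kappa^2/\tau^2+b\sqrt j\,\|N\|_F-\|N\|_F^2 .$$
The right side is negative when $\|N\|_F>b\sqrt j+2\kappa/\tau$. In particular, all solutions are bounded and exist for all $t\ge0$.

*Proof.* Put $\hat V=N\delta$. Then
$$0\le\hat V^\top\delta\le\|\hat V\|\|r\|-(1-\gamma)\|\hat V\|^2 .$$
Since $\|r\|\le2\|V\|$, we obtain $\|Ny\|\le2\kappa/\tau$. By (2), the left side of the claim equals $\|Ny\|^2+\|NR\|_F^2-\|N\|_F^2$. Finally, $\|NB^{-1}\|\le1$ gives $\|NR\|_F^2\le b\operatorname{tr}N\le b\sqrt j\,\|N\|_F$. ∎

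**Lemma 2 (Small residuals force all relevant features).** If $U\in\mathcal S$ and $\operatorname{tr}A\le\Lambda$, then on $\mathcal K$,
$$N\succeq\frac{\tau^{-\alpha}}{2c_1}I\succeq2c_2I .$$

*Proof.* The hypothesis gives $\|y\|\le\sqrt\Lambda$ and $\|B^{-1}P^jU\|\le\sqrt{h\Lambda/b}$ for $1\le j\le h$. Let $q(z)=z^\top B^{-1}z$. Since $v/\tau=By+(L^{-1}-I)y$ and $\|L^{-1}-I\|\le\kappa-1$,
$$q(v)\le\|B^{-1}v\|\le q_0:=\tau\kappa\sqrt\Lambda\le1 .$$

For $z\in\mathcal K$ with $\|z\|\le1$, write $z=U(U^\top B^{-1}z)+B^{-1}z$. Both $\|U^\top B^{-1}z\|^2$ and $\|B^{-1}z\|^2$ are at most $q(z)$. Therefore, for $1\le j\le h$,
$$q(P^jz)\le\|B^{-1}P^jz\|\le c_0\sqrt{q(z)} .$$

Each of $v,Pv,\dots,P^{m-1}v$ is reached in at most $\ell$ such steps, so each has $q\le c_0^2q_0^\alpha$. Summing gives
$$\chi^2\operatorname{tr}B^{-1}\le mc_0^2\kappa\sqrt\Lambda\,\tau^\alpha .$$
Hence $B\succeq(\tau^{-\alpha}/c_1)I$, and (5) gives the claim. ∎

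### B.3 Dynamics inside the minimal subspace

**Lemma 3 (The speed decreases).** Let $\mathcal E=\|\dot U\|_F^2$. In $\mathcal S$, we have $\dot{\mathcal E}\le-\mathcal E$ whenever $N\succeq c_2I$.

*Proof.* Put $G=A-I$, so that $\dot N=GN+NG$ and $\mathcal E=\operatorname{tr}(G^2N)$. Differentiating,

$$
\tfrac12\dot{\mathcal E}=\tfrac12\operatorname{tr}(\dot A\dot N)+\operatorname{tr}(G^3N)
=\langle\dot Ny,\dot y\rangle+\langle\dot NR,\dot R\rangle+\operatorname{tr}(G^2AN)-\mathcal E. \tag{6}
$$

Define
$$J=\operatorname{tr}(\dot NN^{-1}\dot NA)=\|N^{-1/2}\dot Ny\|^2+\|N^{-1/2}\dot NR\|_F^2 .$$
Expanding $\dot N$ and using $GA=AG$ gives

$$
J=3\operatorname{tr}(G^2AN)+\|N^{-1/2}GNA^{1/2}\|_F^2\ge3\operatorname{tr}(G^2AN). \tag{7}
$$

The residuals satisfy
$$\dot y=-(L^{-1}+N)^{-1}\dot Ny,\qquad \dot R=-B^{-1}\dot NR+B^{-1}\mathcal P(\dot U).$$
Both inverses have the form $N^{-1/2}(I+\Delta)^{-1}N^{-1/2}$ with $\|\Delta\|\le\kappa/c_2\le\frac14$. Since $\|(I+\Delta)^{-1}-I\|\le\frac13$, their quadratic forms are at least that of $\frac23N^{-1}$. Also $\|N^{1/2}B^{-1}\|\le c_2^{-1/2}$. Substituting into (6) and using (7),

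$$
\tfrac12\dot{\mathcal E}\le-\tfrac23J+\sqrt{Jb\mathcal E/c_2}+\tfrac13J-\mathcal E
\le\Big(\frac{3b}{4c_2}-1\Big)\mathcal E\le-\tfrac12\mathcal E .\qquad∎
$$

**Lemma 4 (Uniqueness).** All stationary points of rank $m$ in $\mathcal S$ have the same $N$.

*Proof.* At such a point $A=I$ on $\mathcal K$, so Lemma 2 gives $N\succeq c_2I$. Since $A$ depends only on $N$, we may take $U=N^{1/2}$. The matrix $\Omega=[y,R]$ has orthonormal rows, so
$$T:=B\Omega=\big[\,v/\tau+(I-L^{-1})y,\ \mathcal P(N^{1/2})\,\big]$$
is a polar decomposition. Use primes for a second stationary point. We need three inequalities.

First, $c_2\Omega$ is the Frobenius projection of $T$ onto the convex set $\{\|\cdot\|\le c_2\}$. Projections onto convex sets are nonexpansive, so $\|y-y'\|\le\|T-T'\|_F/c_2$.

Second, Araki and Yamagami (1981) prove that
$$\|(TT^\top)^{1/2}-(T'T'^\top)^{1/2}\|_F\le\sqrt2\,\|T-T'\|_F$$
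for all square matrices, and hence for rectangular ones by padding with zeros. Thus $\|N-N'\|_F\le\sqrt2\,\|T-T'\|_F$.

Third, $D=N^{1/2}-N'^{1/2}$ satisfies $N^{1/2}D+DN'^{1/2}=N-N'$. Taking the inner product with $D$ gives $2\sqrt{c_2}\,\|D\|_F\le\|N-N'\|_F$.

Combining these,
$$\|T-T'\|_F\le\kappa\|y-y'\|+\sqrt b\,\|D\|_F\le\Big(\frac\kappa{c_2}+\sqrt{\frac b{2c_2}}\Big)\|T-T'\|_F\le\tfrac34\|T-T'\|_F .$$
So $T=T'$ and $N=N'$. ∎

**Lemma 5 (Convergence in $\mathcal S$).** Every solution starting at a point of rank $m$ in $\mathcal S$ converges to a stationary point of rank $m$.

*Proof.* By (4), the rank is preserved, and for $t\ge t'$,
$$\lambda_{\min}(N_t)\ge e^{-2(t-t')}\lambda_{\min}(N_{t'}),\qquad \tfrac d{dt}\log\det N=2(\operatorname{tr}A-m).$$
By Lemma 1 and (5), we have $\|N\|\le4\kappa/\tau$ from some time on. As $\log\det N$ is bounded above, there is a later time $t_0$ with $\operatorname{tr}A\le\Lambda$.

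Given $t\ge t_0$, let $t'$ be the last time in $[t_0,t]$ with $\operatorname{tr}A\le\Lambda$. Lemma 2 gives $\det N_{t'}\ge1$, so
$$2(\Lambda-m)(t-t')\le m\log(4\kappa/\tau).$$
Using $\Lambda-m=2m/\alpha$ and Lemma 2 again,
$$\lambda_{\min}(N_t)\ge\Big(\frac\tau{4\kappa}\Big)^{\alpha/2}\frac{\tau^{-\alpha}}{2c_1}\ge\frac{\tau^{-\alpha/2}}{4c_1\sqrt\kappa}\ge c_2 .$$
Lemma 3 therefore applies at all times after $t_0$. The speed decays exponentially, so $U_t$ converges to a stationary point with $N\succeq c_2I$. ∎

Lemmas 4 and 5 define a unique matrix $N^*$ with range $\mathcal K$. Put $M^*=\eta N^*$. We keep the name $\mathcal M$ for the compact set $\{U:UU^\top=N^*\}$, and write $\varphi_t$ for the flow of (2).

### B.4 Stability in the full space

The next lemma uses Theorem 1(a), whose proof in Appendix C is independent of it.

**Lemma 6 (Stability).** Suppose $\nu>0$. There are $T_0,C_0>0$ such that $\rho(U)=\operatorname{dist}(\Pi U,\mathcal M)+C_0\|X\|_F$ satisfies

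$$
\rho(\varphi_{T_0}(U))\le\tfrac12\rho(U) \tag{8}
$$

near $\mathcal M$. The basin of attraction of $\mathcal M$ is open, and each solution in it converges exponentially to a point. Moreover, for each bounded set there is $x_0>0$ such that all its points with $\|X\|_F\le x_0$ and $\operatorname{tr}(\Pi A)\le\Lambda$ lie in the basin.

*Proof.* For $U\in\mathcal S$ near $\mathcal M$, the initial speed is at most $C\operatorname{dist}(U,\mathcal M)$. By Lemma 3, the path has length at most twice this speed while $N\succeq c_2I$. Since $N^*\succeq2c_2I$, a solution starting close enough never leaves that region. Its limit lies in $\mathcal M$, and
$$\operatorname{dist}(\varphi_t(U),\mathcal M)\le2Ce^{-t/2}\operatorname{dist}(U,\mathcal M).$$

Choose $T_0$ with $2Ce^{-T_0/2}\le\frac12$ and $e^{-\nu T_0/\lambda}\le\frac14$. Let $C_1$ be a Lipschitz constant of $\varphi_{T_0}$ near $\mathcal M$. For general $U$ near $\mathcal M$, comparison with the solution from $\Pi U$ gives
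$$\operatorname{dist}(\Pi\varphi_{T_0}(U),\mathcal M)\le\tfrac12\operatorname{dist}(\Pi U,\mathcal M)+C_1\|X\|_F .$$
Theorem 1(a) now gives (8) with $C_0=4C_1$. Thus the basin is open. Since the speed is $O(\rho)$, solutions in it converge exponentially to a point.

If the last claim failed, a sequence outside the basin would converge to a point of $\mathcal S$ with $\operatorname{tr}A\le\Lambda$. By Lemmas 2 and 5, that point lies in the open basin, a contradiction. ∎

## Appendix C. Proofs of main results

### Proofs for Section 4

**Proof of Proposition 1.** Without the TD term, the inequality $\langle Y,Y'\rangle-\|Y'\|_F^2\le\frac14\|Y\|_F^2$ gives
$$\langle\Phi,\dot\Phi\rangle\le(\beta/4-\lambda)\|\Phi\|_F^2 .$$
This proves collapse for $\lambda>\beta/4$.

If $b\ge4$, the equation $(1+\theta)^2=b\theta$ has a root $\theta>0$. Let $u$ be the unit vector representing the constant function. At $N=\theta uu^\top$ we have $RR^\top=uu^\top$, which gives a nonzero stationary point.

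Without self-prediction, stationarity reads $\lambda\Phi=\delta w^\top$, so the rank is at most one. ∎

### Proofs for Section 5

**Proof of Theorem 1(a).** Put $\Phi^\perp=\Pi^\perp\Phi$. Since $r\in\mathcal K$ and $P\mathcal K\subseteq\mathcal K$, for arbitrary heads we have

$$
\begin{aligned}
\langle\Phi^\perp,f(\Phi)\rangle={}&-\langle\Phi^\perp w,L\Phi^\perp w\rangle-\lambda\|\Phi^\perp\|_F^2\\
&+\frac\beta h\sum_j\Big(\langle\Pi^\perp P^j\Phi^\perp,\Phi^\perp F_j\rangle-\|\Phi^\perp F_j\|_F^2\Big).
\end{aligned}
$$

The first term is nonpositive, and the $j$-th summand is at most $\frac14\|\Pi^\perp P^j\Phi^\perp\|_F^2$. Hence

$$
\langle\Phi^\perp,f(\Phi)\rangle\le-\nu\|\Phi^\perp\|_F^2, \tag{9}
$$

and Grönwall's inequality gives (a). ∎

**Proof of Theorem 1(b).** Existence, uniqueness and stability are Lemmas 4–6. By (a), any other stationary point lies in $\mathcal S$, and so has rank below $m$. Arbitrarily close to it are points of rank $m$ in $\mathcal S$, whose solutions converge to $\mathcal M$. It is therefore not Lyapunov stable.

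On $\mathcal M$ we have $A=\Pi$, so $\|y\|\le1$. The identity $V-\Phi w=\sqrt{\lambda\eta}\,L^{-1}y$ gives the value bound. ∎

For the remaining parts, regard $Z=\Pi U$ as an $m\times k$ matrix and $A_{\mathcal K}=\Pi A\Pi$ as an $m\times m$ matrix. Equations (2) and (3) give, on bounded sets,

$$
\dot Z=(A_{\mathcal K}-I)Z+\Pi AX,\qquad \|\Pi AX\|_F\le C\|X\|_F^2. \tag{10}
$$

The arguments rely on this coupling being quadratic in $X$.

**Proof of Theorem 1(c).** *Small initialization.* For $\epsilon\le1$, the solutions remain in a common bounded set and $\|X_t\|_F\le C\epsilon$. By Lemma 6, for small $\epsilon$ it suffices to find one time with $\operatorname{tr}A_{\mathcal K}\le\Lambda$.

Suppose there is none before $T=\frac23\log(1/\epsilon)$. Let $\Xi$ be the solution in (4) for $A_{\mathcal K}$. Variation of constants gives
$$Z_T=e^{-T}\Xi_T\Big(Z_0+\int_0^Te^t\,\Xi_t^{-1}\Pi A_tX_t\,dt\Big).$$
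The integral is $O(\epsilon^2e^T)=O(\epsilon^{4/3})$, whereas $\sigma_m(Z_0)\ge c\epsilon$. Since $\Lambda\ge3m$,
$$\det(Z_TZ_T^\top)\ge c'e^{4mT}\epsilon^{2m}=c'\epsilon^{-2m/3}.$$
For small $\epsilon$, this contradicts boundedness.

*Full row rank.* The flow (2) preserves rank. By (a) and (3), we may shift the time origin so that $\int_0^\infty\|A\Pi^\perp\|\,dt\le\frac12$. Now let $\Xi$ be the solution in (4) for $A$. Since $U_t=e^{-t}\Xi_tU_0$ is bounded and $U_0$ has rank $n$, we have $\|\Xi_t\|\le Ce^t$.

For a unit vector $z\perp\mathcal K$, the identity $\frac d{dt}\Xi^{-1}z=-\Xi^{-1}Az$ gives $\|\Xi_t^{-1}z\|\ge\frac12$. So at least $n-m$ singular values of $\Xi_t$ are at most $2$, and
$$\exp\int_0^t\operatorname{tr}A_u\,du=\det\Xi_t\le2^{n-m}C^me^{mt}.$$
Thus $\operatorname{tr}A_{\mathcal K}\le\operatorname{tr}A\le\Lambda$ at arbitrarily late times. As $X_t\to0$, Lemma 6 applies. ∎

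**Proof of Theorem 1(d).** In normalized variables,
$$dU=(A-I)U\,dt+s_t\,dW,$$
where $s_t$ lies between two positive multiples of $(1+t)^{-1}$.

*Step 1: paths are bounded.* Let $\vartheta$ be a smooth nondecreasing function that equals $1$ on $[0,(b\sqrt k+2\kappa/\tau)^2]$ and equals the identity for large arguments. Put $\psi(U)=\vartheta(\|N\|_F^2)$. By Lemma 1, the deterministic part of the dynamics does not increase $\psi$, and the Hessian of $\psi$ has norm at most $C\psi$. By Itô's formula,
$$\psi(U_t)\exp\Big(-C\int_0^ts_u^2\,du\Big)$$
is a nonnegative local supermartingale for a suitable $C$. Since $\int_0^\infty s_t^2\,dt<\infty$, there is no explosion and $\sup_t\|U_t\|<\infty$ almost surely.

*Step 2: distractions vanish.* By (9), Itô's formula and Young's inequality, the drift of $\|X\|_F^4$ is at most
$$-4\tfrac\nu\lambda\|X\|_F^4+Cs_t^2\|X\|_F^2\le-2\tfrac\nu\lambda\|X\|_F^4+C's_t^4 .$$
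Localization and Fatou's lemma give $\mathbb E\|X_t\|_F^4=O((1+t)^{-4})$. Hence, almost surely,

$$
\int_0^\infty s_t^{-2}\|X_t\|_F^4\,dt<\infty. \tag{11}
$$

Almost every path is uniformly continuous, because its drift is bounded and $\int_0^ts_u\,dW_u$ converges. So (11) also implies $X_t\to0$.

*Step 3: the residuals are small at arbitrarily late times.* By Girsanov's theorem and localization, $U_1$ has a density, so $Z_1$ has rank $m$ almost surely. Put $\mathcal D=\log\det(ZZ^\top)$ and $\zeta^2=\operatorname{tr}(ZZ^\top)^{-1}$.

The gradient of $\mathcal D$ is $2(ZZ^\top)^{-1}Z$, which has Frobenius norm $2\zeta$. Its Laplacian is $2(k-m-1)\zeta^2$. To check the latter, fix all rows except the $i$-th. Up to a constant, $\mathcal D$ is then the logarithm of the squared distance of that row from the span of the others. This distance is a norm in $k-m+1$ dimensions, and its inverse square is $[(ZZ^\top)^{-1}]_{ii}$.

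Until $Z$ first loses rank, Itô's formula and (10) give
$$d\mathcal D\ge\Big[2(\operatorname{tr}A_{\mathcal K}-m)-2C\zeta\|X\|_F^2+s_t^2\zeta^2\Big]dt+d\mathsf M,\qquad d\langle\mathsf M\rangle=4s_t^2\zeta^2dt .$$
Here $\mathsf M$ is a continuous local martingale starting from zero at time $1$, the constant $C$ is finite on almost every path, and we used $k\ge m+2$. Since
$$2C\zeta\|X\|_F^2\le\tfrac12s_t^2\zeta^2+2C^2s_t^{-2}\|X\|_F^4,$$
we obtain
$$\mathcal D_t\ge\mathcal D_1+2\int_1^t(\operatorname{tr}A_{\mathcal K}-m)\,du-2C^2\int_1^ts_u^{-2}\|X_u\|_F^4\,du+\mathsf M_t+\tfrac18\langle\mathsf M\rangle_t .$$

The last two terms form a time-changed Brownian motion with positive drift, so their sum is bounded below almost surely. With (11), this shows that $\mathcal D$ cannot tend to $-\infty$ in finite time. Thus rank is never lost. By Step 1, $\mathcal D$ is bounded above, so $\operatorname{tr}A_{\mathcal K}\le\Lambda$ at arbitrarily late times.

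*Step 4: the path is captured.* By Steps 1–3, the path has a limit point in $\mathcal S$ with $\operatorname{tr}A\le\Lambda$. This point lies in the basin of $\mathcal M$. Convergence of $\int_0^t s_u\,dW_u$ and Grönwall's inequality give, for every fixed $T$,
$$\sup_{0\le u\le T}\|U_{t+u}-\varphi_u(U_t)\|_F\longrightarrow0 .$$
Therefore $\liminf_t\rho(U_t)=0$. By (8), whenever $U_t$ is near $\mathcal M$,
$$\rho(U_{t+T_0})\le\tfrac12\rho(U_t)+o(1).$$
Iterating from a sufficiently late time at which $\rho$ is small gives convergence along a grid of spacing $T_0$. The uniform approximation above covers the intermediate times. Hence $\rho(U_t)\to0$. ∎

**Proof of Corollary 1.** The $x_1$-marginal of $d$ is stationary for the chain on $x_1$. Lifting functions of $x_1$ to functions of $(x_1,x_2)$ is an isometry that intertwines the two transition operators and matches the rewards. Both $\eta_0$ and the equation defining $N^*$ depend on the chain only through $P|_{\mathcal K}$ and $V$, up to isometry. Finally, $\lambda>\beta/4$ ensures $\nu>0$ for both chains. ∎

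**Proof of Proposition 2.** In our coordinates $P$ is symmetric, so $\mathcal K^\perp$ is invariant. Let $u\in\mathcal K^\perp$ be a unit eigenvector whose eigenvalue $\omega$ has the largest modulus there. Then $\mu^2=\frac1h\sum_j\omega^{2j}$.

Since $b\mu^2\ge4$, there is $\theta>0$ with $(1+\theta)^2=b\mu^2\theta$. The matrix $N^*$ exists by Lemma 5, which does not use $\nu>0$. At $N=N^*+\theta uu^\top$, the vector $y$ is the same as at $N^*$, and
$$A=\Pi+\frac{b\mu^2\theta}{(1+\theta)^2}uu^\top=\Pi+uu^\top .$$
Every $U$ with $UU^\top=N$ is therefore stationary. ∎

**Proof of Proposition 3.** Let $\theta_1\ge\dots\ge\theta_m>0$ be the eigenvalues of $N$ on $\mathcal K$. Stationarity gives $B^2=(By)(By)^\top+bPNP^\top$ there. By interlacing for rank-one updates and $\|P\|\le1$,
$$(1+\theta_{i+1})^2\le b\theta_i .$$

Using $\sqrt{b\theta_i}\le\theta_i+b/4$, we get $\theta_i\ge\theta_{i+1}+1-b/4$, so $\theta_{m-j_0}\ge8$. Using $b<4$, we also get $\theta_i/4\ge(\theta_{i+1}/4)^2$. Hence $\theta_1\ge4\cdot2^{2^{m-1-j_0}}$. At a stationary point, Lemma 1 gives $\theta_1\le b\sqrt m+2\kappa/\tau$. ∎

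**Proof of Proposition 4.** *Part 1.* The derivation of (2) now gives
$$A=yy^\top+aB^{-1}PP^\top B^{-1},\qquad a=\frac{\beta}{\lambda\eta}.$$
At a stationary point with span $\mathcal K$, we have $A\Pi=\Pi$. Thus every $z\in\mathcal K$ satisfies
$$\|Bz\|^2=(z^\top By)^2+a\|P^\top z\|^2 .$$
There is a two-dimensional subspace of $\mathcal K$ on which $\|P^\top z\|\le\sigma_{m-1}(\Pi P)\|z\|$. Choose a unit vector in it orthogonal to $By$. The smallest positive eigenvalue $\theta_m$ of $N$ then satisfies $(1+\theta_m)^2<a\omega^2$.

For general $U$, put $x=u^\top U$, $K=U^\top U$, $g=U^\top y$ and $\Gamma=\sqrt a\,U^\top B^{-1}P$. We have
$$u^\top y=-(1-\gamma\omega)xg,\qquad u^\top B^{-1}=u^\top-xU^\top B^{-1},\qquad B^{-1}U=U(I+K)^{-1}.$$
These identities give $\dot x=xS(U)$, where
$$S=a\omega^2(I+K)^{-1}-\Gamma\Gamma^\top-(1-\gamma\omega)gg^\top-I .$$

At the stationary point, $x=0$, so the eigenvalues of $S$ are eigenvalues of the Jacobian. There we also have $gg^\top+\Gamma\Gamma^\top=U^\top AU=K$, and hence
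$$S=a\omega^2(I+K)^{-1}-(I+K)+\gamma\omega\,gg^\top .$$
This symmetric matrix has positive quadratic form on an eigenvector of $K$ with eigenvalue $\theta_m$. It therefore has a positive eigenvalue.

*Part 2.* At an orthonormal basis of $\mathcal K$, both residuals vanish, so the point is stationary. For $x=u^\top\Phi$, equation (1) gives
$$\dot x=x\big[\beta(\omega I-F_1)F_1^\top-(1-\gamma\omega)ww^\top\big].$$
At the stationary point, $F_1$ is symmetric and has the spectrum of $P|_{\mathcal K}$. The first term in brackets has at least two positive eigenvalues, and subtracting a symmetric rank-one matrix leaves at least one. ∎

### Proofs for Section 6

**Proof of Theorem 2.** Take $\eta\le1$. Constants may depend on the MDP, $\mathcal O$, $d_{\min}$, $\beta$ and $\lambda$. Write
$$x_t=\|\Pi^\perp Z_t\|_F,\qquad \varepsilon_t=\|Q_t-Q^*\|_\infty .$$
For the parameters returned in phase $t$, collect the heads and targets into
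$$H=[w_a,\sqrt\beta F_a]_{a\in\mathcal A},\qquad Y=[\mathcal TQ_t(\cdot,a),\sqrt\beta P_aZ_t]_{a\in\mathcal A}.$$
Put $\Theta=\Phi H$ and $E=\mathcal O\Theta-Y$.

We use the factorization formula for the nuclear norm (Srebro et al., 2004): if $\operatorname{rank}\Theta\le k$, then
$$\min_{\Phi H=\Theta}\big(\lambda\|\Phi\|_F^2+\eta\|H\|_F^2\big)=2\sqrt{\lambda\eta}\,\|\Theta\|_* .$$

*Step 1: the fit is accurate.* Form $Y^0$ by replacing $Z_t$ with $\Pi Z_t$ in $Y$. Then $\|Y-Y^0\|_F\le Cx_t$, and invariance of $\mathcal K^*$ gives $\operatorname{rank}Y^0\le m+|\mathcal A|\le k$. Compare the returned parameters with an optimal factorization of $\mathcal O^{-1}Y^0$. Using $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$,
$$d_{\min}\|E\|_F^2\le Cx_t^2+C\sqrt\eta\,(\|E\|_F+x_t)+\eta .$$
Therefore

$$
\|E\|_F\le C(x_t+\sqrt\eta). \tag{12}
$$

*Step 2: the factors are nearly balanced.* Refactorizing $\Theta$ leaves the fit unchanged, so the penalty exceeds $2\sqrt{\lambda\eta}\|\Theta\|_*$ by at most $\eta$. Choose $\Omega$ with $\|\Omega\|\le1$ and $\langle\Omega,\Theta\rangle=\|\Theta\|_*$. Expanding squares gives
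$$\|\sqrt\lambda\,\Phi-\sqrt\eta\,\Omega H^\top\|_F^2\le\eta,\qquad \|\sqrt\eta\,H-\sqrt\lambda\,\Phi^\top\Omega\|_F^2\le\eta .$$

Apply $\Pi^\perp\mathcal O$ to the first difference and take the inner product with $\Pi^\perp\mathcal O\Phi$. Apply the second difference to any vector $g$ and take the inner product with $Hg$. By Young's inequality, these give respectively

$$
x_{t+1}^2\le C\sqrt\eta\,\|\Pi^\perp\mathcal O\Theta\|_F+C\eta, \tag{13}
$$

$$
\eta\|Hg\|^2\le2\sqrt{\lambda\eta}\,\|g\|\|\Theta g\|+\eta\|g\|^2. \tag{14}
$$

*Step 3: value error and distractions are small.* The operator $\mathcal T$ is a $\gamma$-contraction with fixed point $Q^*$, whose columns lie in $\mathcal K^*$. Hence $\|\Pi^\perp Y\|_F\le C(\varepsilon_t+x_t)$. By (12) and (13), for every $\theta>0$,
$$\varepsilon_{t+1}\le\gamma\varepsilon_t+C_1(x_t+\sqrt\eta),\qquad x_{t+1}\le\theta(\varepsilon_t+x_t)+C_\theta\sqrt\eta .$$
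For small $\theta$, the nonnegative matrix $\begin{pmatrix}\gamma&C_1\\ \theta&\theta\end{pmatrix}$ has spectral radius below one. Thus $\varepsilon_t$, $x_t$ and $\|E\|_F$ are all eventually at most $C\sqrt\eta$.

*Step 4: all relevant features are present.* Let $z=P_{a_1}\cdots P_{a_j}Q^*(\cdot,a)$ with $j\le\ell$. We claim that, for all large $t$, there is $\xi\in\mathbb R^k$ with

$$
\|Z_t\xi-z\|\le C\eta^{2^{-j-1}},\qquad \sqrt\eta\,\|\xi\|\le C\eta^{2^{-j-2}}. \tag{15}
$$

For $j=0$, let $g$ be the coordinate vector selecting $w_a$, and take $\xi=Hg$ at time $t+1$. Step 3 gives the first bound and $\|\Theta g\|\le C$. Equation (14) gives the second.

Suppose (15) holds for $z$ at time $t$. Let $g$ equal $\xi/\sqrt\beta$ in the latent block of an action $a'$ and zero elsewhere. Put $\xi'=Hg$. Then
$$Z_{t+1}\xi'=\mathcal O\Theta g=P_{a'}Z_t\xi+Eg,$$
so $\|Z_{t+1}\xi'-P_{a'}z\|\le C\eta^{2^{-j-2}}$. In particular $\|\Theta g\|\le C$, and (14) yields $\eta\|\xi'\|^2\le C\eta^{2^{-j-2}}$. This proves (15) for $P_{a'}z$.

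Choose a basis of $\mathcal K^*$ from these vectors $z$, and collect the corresponding vectors $\xi$ into a matrix $\Gamma$. For small $\eta$, (15) gives
$$\sigma_m(Z_t\Gamma)\ge c,\qquad \|\Gamma\|\le C\eta^{-\frac12+2^{-\ell-2}} .$$
The lower bound on $\sigma_m(Z_t)$ follows from $\sigma_m(Z_t\Gamma)\le\sigma_m(Z_t)\|\Gamma\|$.

Finally, $\sigma_{m+1}(Z_t)\le x_t$, and the sine of the largest angle between $\mathcal K^*$ and the top-$m$ left singular space is at most $x_t/\sigma_m(Z_t)$. ∎

## Appendix D. Limitations

**Limitations of the model.** The networks are linear, the state space is finite, and observation functions are invertible. Apart from part (a), Theorem 1 assumes equilibrated heads. Its noise is isotropic, which sampling noise need not be. Theorem 2 assumes full coverage and near-minimization in each phase, and its constants can depend on the size of the distraction. We give no sample complexity bounds or experiments.

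**Limitations of the guarantees.** For $m\le k<n$, we do not prove deterministic convergence from almost every initialization of arbitrary scale. Proposition 2 establishes a distracted stationary point below the threshold but does not analyze its stability. Finally, $\eta_0$ can be extremely small when $\mathcal K$ is deep or poorly conditioned. Proposition 3 shows that the dependence on depth is intrinsic to one-step prediction in this regime.
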